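# The Role of the Initial Model in Data-driven Policy Iteration: An Exact Margin under Arbitrary Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines when indirect policy iteration, which couples recursive least squares with one policy iteration step per episode, is reliable whatever the excitation of the data. We consider the discrete-time linear quadratic regulator for a stabilizable plant with positive definite weights. Existing guarantees for this scheme assume either well-behaved iterates or accurate estimates. We replace these hypotheses by one number $\mu$, given by a finite-dimensional formula in the plant and the initialization of the estimator.

When unsafe policy evaluations are replaced by a value iteration step, an input-to-state stability bound holds uniformly over all data sequences with noise energy at most $W$ if and only if $W<\mu$. In that case the on-policy state is bounded for bounded dithering and tends to zero without dithering. For controllable plants whose input matrix has rank at least two, the threshold cannot be raised even on single trajectories with unrestricted dithering. For bounded noise-free data and a suitable initialization, $\mu>0$ is also the exact condition for the unmodified iteration. Finally, a variant with restarts and a dead zone bounds the state of every stabilizable plant under bounded noise, without probing.

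## 1 Introduction

Indirect data-driven control identifies a model and designs a controller for it. When both tasks run online, the design routine receives whichever model the estimator produces. With poorly exciting data, this model may stay far from the plant and may not be stabilizable.

Song and Iannelli [1] studied this interconnection for the linear quadratic regulator (LQR). Their indirect policy iteration (IPI) applies one step of policy iteration (PI) [2] to each estimate $\hat\theta_i$ produced by recursive least squares (RLS). Their main result [1, Theorem 6] is an input-to-state stability (ISS) bound on the value matrices $\hat P_i$, for noise-free data with any level of excitation. It makes two assumptions about the run:

- **(A1)** Every estimate $\hat\theta_i$ is stabilizable.
- **(A2)** Every $\hat P_i$ dominates the Riccati solution of $\hat\theta_i$.

Relaxing (A2) and analyzing the physical loop under the learned gains are both left open in [1].

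The closest later work is [3], which treats noisy data using the local robustness of PI [4, 5]. It requires locally persistent data, and either keeps (A1)–(A2) or assumes a small estimation error. The gradient and regularized PI schemes in [6, 7] certify closed-loop stability, given a stabilizing initial gain and a sufficient signal-to-noise ratio. No excitation is needed in [8], which also allows time-varying plants, but the estimates are projected onto a known, sufficiently small set of stabilizable models.

In adaptive control, failure of (A1) is known as the stabilizability problem. Samson [9] combined identification with one Riccati step per sample, assuming stabilizable estimates. Other methods enforce controllability or stabilizability by modifying the estimate [10–13]. Exact noise limits for designed scalar experiments were recently obtained in [14].

We ask a different question: from which initial models, and up to which noise level, does IPI work for *all* data when the estimator is left unchanged? To our knowledge, no necessary and sufficient condition was available. The contributions are:

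1. a formula for the least noise energy that drives RLS to a given model, which defines a margin $\mu$;
2. a proof that noise energy below $\mu$ is necessary and sufficient for a data-independent ISS bound for safeguarded IPI, with a noise-free counterpart for the unmodified scheme;
3. convergence of the iterates and an on-policy state bound below this margin, without (A1), (A2), excitation or a stabilizing initial gain;
4. a restart rule that removes the condition on the initial model.

Section 2 fixes the setting and Section 3 contains the main results. Section 4 treats restarts. Sections 5 and 6 give a comparison and examples, and Section 7 concludes. Proofs are in the appendices.

### Notation

The Euclidean norm is $|\cdot|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The conjugate transpose of $M$ is $M^{\mathsf H}$, and $\operatorname{He}M=(M+M^{\mathsf H})/2$. A *model* is a matrix $\vartheta=[A_\vartheta\ B_\vartheta]\in\mathbb R^{n\times(n+m)}$, and $E=[I_n\ 0]$. In proofs, $C$ denotes a constant that may change between lines.

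## 2 Problem Setting and Preliminaries

Consider the plant

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad t\ge1,\tag{1}$$

with stage cost $x^\top Qx+u^\top Ru$. Throughout, $\theta=[A\ B]$ is unknown and stabilizable, $R\succ0$, and $Q\succeq qI$ with $q>0$.

### 2.1 Model-based policy iteration

For a model $\vartheta$ and $P\succeq0$, the improved gain and the Riccati map are

$$\mathcal K_\vartheta(P)=-(R+B_\vartheta^\top PB_\vartheta)^{-1}B_\vartheta^\top PA_\vartheta,\qquad \mathcal T_\vartheta(P)=Q+A_\vartheta^\top P\big(A_\vartheta+B_\vartheta\mathcal K_\vartheta(P)\big).$$

A gain $K$ is evaluated by solving

$$X=Q+K^\top RK+F^\top XF,\qquad F=A_\vartheta+B_\vartheta K.\tag{2}$$

We use the following standard facts [2, 15].

- **(P1)** For every $K$, $\mathcal T_\vartheta(P)\preceq Q+K^\top RK+F^\top PF$, with equality at $K=\mathcal K_\vartheta(P)$. Hence $\mathcal T_\vartheta$ is monotone.
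- **(P2)** The model $\vartheta$ is stabilizable if and only if $\mathcal T_\vartheta$ has a positive semidefinite fixed point. This point $P^*(\vartheta)$ is then unique, and $\mathcal T_\vartheta^k(P)\to P^*(\vartheta)$ for every $P\succeq0$.
- **(P3)** Equation (2) has a solution $X\succeq0$ if and only if $F$ is Schur stable. The solution is then unique, and $X\succeq P^*(\vartheta)$.
- **(P4)** The stabilizable models form an open set on which $P^*(\cdot)$ is smooth, and hence Lipschitz on compact subsets.

Fact (P4) follows from the implicit function theorem, since $X\mapsto X-F^\top XF$ is invertible for Schur stable $F$. By (P2), the set

$$\mathcal S(\ell,p)=\{\vartheta\text{ stabilizable}:\ \|\vartheta\|_F\le\ell,\ \|P^*(\vartheta)\|\le p\}$$

is compact. We write $P^*=P^*(\theta)$ and $K^*=\mathcal K_\theta(P^*)$.

### 2.2 Online parameter estimation with RLS

A *data sequence* consists of arbitrary regressors $d_t\in\mathbb R^{n+m}$ and responses $y_t=\theta d_t+w_t$. Along a trajectory of (1), $d_t=(x_t,u_t)$ and $y_t=x_{t+1}$. General data sequences also cover experiments with resets. For $0\le W<\infty$, let $\mathcal D_W$ be the set of data sequences with noise energy $\sum_t|w_t|^2\le W$.

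Starting from $\vartheta_0=\hat\theta_0$ and $H_0\succ0$, RLS computes

$$\tilde y_t=y_t-\vartheta_{t-1}d_t,\qquad H_t=H_{t-1}+d_td_t^\top,\qquad \vartheta_t=\vartheta_{t-1}+\tilde y_td_t^\top H_t^{-1}.\tag{3}$$

Set

$$a=\lambda_{\min}(H_0),\quad r_t=d_t^\top H_{t-1}^{-1}d_t,\quad \eta_t=\frac{|\tilde y_t|}{\sqrt{1+r_t}},\quad V_t=\|(\vartheta_t-\theta)H_t^{1/2}\|_F^2.$$

The following self-convergence property is classical [10, 11, 16]. A proof is included in Appendix A.1.

**Lemma 1.** For every data sequence and every $T$,

$$V_T+\sum_{t\le T}\eta_t^2=V_0+\sum_{t\le T}|w_t|^2,\qquad \sum_{t\le T}\|\vartheta_t-\vartheta_{t-1}\|_F\le\Big(\operatorname{tr}H_0^{-1}\sum_{t\le T}\eta_t^2\Big)^{1/2}.\tag{4}$$

In particular, on $\mathcal D_W$ the estimates have uniformly bounded path length and converge to a limit $\hat\theta_\infty$.

## 3 Indirect Policy Iteration under Arbitrary Excitation

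### 3.1 Algorithm definition

A large change of the estimate can make policy evaluation infeasible. We therefore add one test to the scheme of [1].

> **Algorithm 1 (safeguarded IPI).** Choose $\hat\theta_0$, $H_0\succ0$, $\hat P_0\succeq0$, an episode length $\tau\ge1$ and a tolerance $\kappa>0$. For $i=0,1,\dots$:
>
> 1. **Policy improvement.** Set $\hat K_{i+1}=\mathcal K_{\hat\theta_i}(\hat P_i)$.
> 2. **Policy evaluation.** If (2), for $\hat\theta_i$ and $\hat K_{i+1}$, has a solution with $0\preceq X\preceq\mathcal T_{\hat\theta_i}(\hat P_i)+\kappa I$, set $\hat P_{i+1}=X$ and call step $i$ a *PI step*. Otherwise set $\hat P_{i+1}=\mathcal T_{\hat\theta_i}(\hat P_i)$ and call it a *fallback step*.
> 3. **Episode $i+1$.** Apply (3) for $i\tau<t\le(i+1)\tau$ and set $\hat\theta_{i+1}=\vartheta_{(i+1)\tau}$.

A run is *on-policy* if its data come from one trajectory of (1), with $u_t=\hat K_ix_t+e_t$ during episode $i$. The dithering signal $e_t$ is arbitrary and may vanish.

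**Remark 1.** The *unmodified iteration* of [1] always sets $\hat P_{i+1}=X$. Any of its runs with $0\preceq\hat P_i\preceq pI$ is also a run of Algorithm 1 with $\kappa\ge p$. Switching between value and policy iteration is a known device; see, for example, [17].

### 3.2 Closed-loop analysis

We study the two blocks separately and then connect them. All constants may depend on $Q,R,\kappa,\tau$ and the dimensions.

#### 3.2.1 RLS analysis with arbitrary data

For a square matrix $N$, let $\varphi(N)=2\|N\|_*+2\operatorname{tr}N$, which is nonnegative.

**Definition 1 (Stabilizability margin).** The margin of the initialization $(\hat\theta_0,H_0)$ for the plant $\theta$ is

$$\mu=\min_{\vartheta\text{ not stabilizable}}\Phi(\vartheta),\qquad \Phi(\vartheta)=\varphi\big((\vartheta-\hat\theta_0)H_0(\vartheta-\theta)^\top\big).\tag{5}$$

Since $\varphi(N)\ge4\operatorname{tr}N$, the function $\Phi$ has compact sublevel sets, so the minimum exists.

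Call $(U,\Lambda)$ an *unstable mode of order $k\in\{1,2\}$* if $U\in\mathbb R^{k\times n}$ has orthonormal rows and the eigenvalues of $\Lambda\in\mathbb R^{k\times k}$ have modulus at least one. For $k=2$ we require them to be nonreal. By the Hautus test, $\vartheta$ is not stabilizable if and only if $U\vartheta=\Lambda UE$ for some unstable mode.

**Theorem 1.**

1. $\Phi(\vartheta)$ is the infimum of the noise energy over all finite data sequences whose RLS estimate equals $\vartheta$.
2. With the minimum taken over unstable modes,
$$\mu=\min_{(U,\Lambda)}\varphi\big((\Lambda UE-U\hat\theta_0)H_0(\Lambda UE-U\theta)^\top\big).\tag{6}$$
3. Let $\psi(z)=\lambda_{\min}\big(\operatorname{He}[(zE-\hat\theta_0)H_0(zE-\theta)^{\mathsf H}]\big)$. Then
$$4\inf_{z\in\mathbb C,\,|z|\ge1}\psi(z)\ \le\ \mu\ \le\ 4\max\Big\{0,\inf_{z\in\mathbb R,\,|z|\ge1}\psi(z)\Big\}.\tag{7}$$

The proof is in Appendix A.2. For $n=1$, the set $\{\Phi=0\}$ is the ellipsoid of matrix-weighted averages of Chamberlain and Leamer [18]. Item 1 extends that description to several responses and adversarial noise.

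By (7), the margin is positive when the Hautus matrices of the plant and of the initial model form an acute angle for all $|z|\ge1$. This does not require $\hat\theta_0$ to be close to $\theta$.

#### 3.2.2 PI analysis with a drifting model

Write $\delta_i=\|\hat\theta_i-\hat\theta_{i-1}\|_F$. The next result requires a finite path length but allows large individual increments.

**Theorem 2.** Drive steps 1–2 of Algorithm 1 by any models with $\|\hat\theta_0\|_F+\sum_i\delta_i\le\ell$.

1. If all $\hat\theta_i$ lie in a compact set $\mathcal S$ of stabilizable models, then $\sup_i\|\hat P_i\|$ has a bound that depends only on $\mathcal S$, $\ell$ and $\|\hat P_0\|$.
2. For $p,\varepsilon>0$ there are $C_0(\ell,p)$ and $n_0(\ell,p,\varepsilon)$ with the following property. Suppose $\|\hat P_i\|\le p$ for $i\le i_{\max}$, where $i_{\max}\le\infty$. Then for all but at most $n_0$ indices $i<i_{\max}$, step $i$ is a PI step, $\hat\theta_i\in\mathcal S(\ell,p+1)$, and
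$$\|\hat P_i-P^*(\hat\theta_i)\|\le\varepsilon,\qquad \|\hat P_{i+1}-P^*(\hat\theta_i)\|\le C_0\|\hat P_i-P^*(\hat\theta_i)\|^2.$$

The proof is in Appendix B.

#### 3.2.3 Convergence analysis of IPI

Fix the plant, the initialization and $W$. We first describe a single run.

**Theorem 3.** For data in $\mathcal D_W$, the sequence $\{\hat P_i\}$ of Algorithm 1 is bounded if and only if $\hat\theta_\infty$ is stabilizable. In that case $\hat P_i\to P^*(\hat\theta_\infty)$.

Suppose $\sup_i\|\hat P_i\|\le p$ and let $c\in(0,1)$. There are $C$, $n_0$ and $\rho\in(0,1)$, depending on the run only through $p$, such that the following hold.

1. For all $i$,
$$\|\hat P_i-P^*\|\le Cc^i\|\hat P_0-P^*\|+C\sum_{j<i}c^{i-j}\|\hat\theta_j-\theta\|_F.\tag{8}$$
2. Write $\chi_i=\|\hat P_{i+1}-P^*(\hat\theta_i)\|$. For all but at most $n_0$ indices $i$, the models $\hat\theta_{i-1}$ and $\hat\theta_i$ are stabilizable, step $i$ is a PI step, and
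$$\chi_i\le c\chi_{i-1}+C\delta_i^2.\tag{9}$$
3. If the run is on-policy, then for all $t$,
$$|x_t|\le C\rho^t|x_1|+C\sum_{s<t}\rho^{t-s}(|e_s|+\eta_s),\qquad \sum_s\eta_s^2\le V_0+W.\tag{10}$$

The proof is in Appendix C.1. By (10), the state is bounded, square summable or convergent to zero whenever the dithering has the same property.

The main result states exactly when these guarantees hold uniformly in the data.

**Theorem 4.**

1. For Algorithm 1, the following are equivalent:
   - (a) $W<\mu$.
   - (b) One constant $p$ bounds $\|\hat P_i\|$ for all $i$ and all data in $\mathcal D_W$.
   - (c) Inequality (8) holds with the same $C$ and $c\in(0,1)$ for all data in $\mathcal D_W$.

   Under (a), every estimate is stabilizable, and all conclusions of Theorem 3 hold with constants independent of the data.

2. Assume that $(A,B)$ is controllable with $\operatorname{rank}B\ge2$, or that $B\neq0$ and (6) has a minimizer of order one. If $W>\mu$, then (b) and (c) fail even among on-policy runs, with $x_1$ and $\{e_t\}$ unrestricted.

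The proof is in Appendices C.2 and C.3.

**Remark 2.** The necessity arguments use only that bounded iterates converge to $P^*(\hat\theta_\infty)$. Solving the Riccati equation exactly in every episode would therefore not raise the threshold.

The margin also governs the iteration of [1] itself.

**Corollary 1 (Unmodified iteration).** Let $H_0=aI$, let $\hat\theta_0$ be stabilizable, and let $\hat P_0=P^*(\hat\theta_0)$. Fix $\bar d>0$ and consider all noise-free data sequences with $|d_t|\le\bar d$. The ratio $\mu/a$ does not depend on $a$.

1. If $\mu>0$, there is $a_0=a_0(\theta,\hat\theta_0,Q,R)$ such that, for $a\ge a_0\tau\bar d^{\,2}$, every policy evaluation of the unmodified iteration is feasible. The conclusions of Theorem 3 then hold for it with constants independent of the data.
2. If $\mu=0$, there are no $a$ and $p$ for which the unmodified iteration satisfies $0\preceq\hat P_i\preceq pI$ on all these data.

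**Corollary 2 (Exciting data).** If the noise energy is finite and $\lambda_{\min}(H_t)\to\infty$, then Algorithm 1 gives $\hat P_i\to P^*$ and $\hat K_i\to K^*$ from every initialization. If moreover $w=0$, the regressors are bounded and $\liminf_t\lambda_{\min}(H_t)/t>0$, then $\|\hat P_i-P^*\|=O(i^{-1})$ and $\chi_i=O(i^{-4})$.

Both corollaries are proved in Appendix C.4.

## 4 Indirect Policy Iteration with Restarts

When the margin is too small, the initial model can be replaced online. We combine Theorem 2 with a dense search, as in universal adaptive control [19], and a standard dead zone [16].

### 4.1 Algorithm definition

Fix a dense sequence of models $\{\Theta_j\}_{j\ge1}$ and widths $\nu_j\ge0$.

> **Algorithm 2.** Stage $j=1,2,\dots$ runs Algorithm 1 on-policy from the current plant state, with $\hat\theta_0=\Theta_j$, $H_0=jI$ and $\hat P_0=0$.
>
> - Each sample $(d_t,y_t)$ is multiplied by $\sqrt{\omega_t}$ before entering RLS. If $\nu_j=0$, then $\omega_t=1$. If $\nu_j>0$, then $\omega_t=0$ when $|\tilde y_t|\le\nu_j$, and $\omega_t=1/(1+r_t)$ otherwise.
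> - Here $\tilde y_t$ and $r_t$ refer to the unscaled sample. The scaled sample has $\eta_t^2=\omega_t|\tilde y_t|^2/(1+\omega_tr_t)$.
> - The stage ends before episode $i$ if $\|\hat P_i\|>j$, or if the sum of $\eta_t^2$ over the stage exceeds $j$.

### 4.2 Conditions for convergence

**Theorem 5.** Consider any stabilizable plant and either of the following noise classes:

- **(N1)** $\sum_t|w_t|^2\le W$;
- **(N2)** $\sup_t|w_t|\le\bar w$, where $\nu_j\ge2\bar w$ for all large $j$.

There are $J$, $C$ and $\rho\in(0,1)$, independent of $x_1$, of $\{e_t\}$ and of the noise in the class, such that Algorithm 2 settles in a stage $j\le J$ and

$$|x_t|\le C\rho^t|x_1|+C\sum_{s<t}\rho^{t-s}\Big(|e_s|+|w_s|+\xi_s+\max_{j\le J}\nu_j\Big)\tag{11}$$

for a nonnegative sequence with $\sum_s\xi_s^2\le J^2$. In the final stage, (8) holds and $\hat P_i\to P^*(\hat\theta_\infty)$.

The proof is in Appendix D. The choice $\nu_j=0$ covers all noise of finite energy, and $\nu_j=j$ covers bounded noise of unknown size. Neither requires a probing signal.

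## 5 Discussion

### 5.1 Comparison with earlier guarantees

For $Q\succ0$, a run that satisfies (A2) and the conclusion of [1, Theorem 6] is bounded. By Remark 1, it is covered by Theorem 3, which adds convergence without excitation, second-order tracking and the state bound. Theorem 4 and Corollary 1 replace the assumptions on the run by a sharp condition on the initialization.

| Result | Main condition | Excitation | Noise | On-policy state bound |
|---|---|---|---|---|
| [1, Theorem 6] | (A1), (A2) | arbitrary | none | left open |
| [3, Theorem 5] | small estimation error | locally persistent | bounded, small | yes |
| [8, Theorem 5] | small known model set | arbitrary | bounded | yes |
| Theorem 4 | $W<\mu$, also necessary | arbitrary | finite energy | yes |
| Theorem 5 | restarts, dead zone | arbitrary | finite energy or bounded | yes |

### 5.2 Limitations

The margin depends on the unknown plant, so certifying it requires a lower bound over a set of possible plants, for instance through (7). The constants $C$, $\rho$ and $n_0$ come from compactness and are not explicit. We assume $Q\succ0$, whereas [1] is formulated for $Q\succeq0$.

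The trajectories in item 2 of Theorem 4 may use unbounded dithering. Necessity on single trajectories is not claimed outside the cases listed there, nor at $W=\mu$. The bound (10) contains the offset $V_0$ and does not assert Lyapunov stability of the origin. Finally, the number of restarts in Theorem 5 can be very large.

## 6 Examples

### 6.1 An explicit margin

Let $B=I$, $A=A^\top$, $\hat\theta_0=[0\ \ \beta I]$ and $H_0=aI$. Then $\psi(z)\ge a(|z|^2-|z|\|A\|+\beta)$, with equality for real $z$ of a suitable sign. By (7),

$$\mu=\begin{cases}4a\max\{0,\,1+\beta-\|A\|\},&\|A\|\le2,\\ a\max\{0,\,4\beta-\|A\|^2\},&\|A\|\ge2.\end{cases}$$

Thus $\mu>0$ allows arbitrarily unstable plants and arbitrarily large initial errors, although the first gain is zero. The three-state benchmark of [1, Section 6.1] has $\|A\|=1.01+0.01\sqrt2$. Its margin is positive exactly when $\beta>0.01(1+\sqrt2)$.

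### 6.2 Role of the safeguard and of the margin

Take $A=2$, $B=Q=1$, $R=10$, $\hat\theta_0=[0\ \ 2]$, $H_0=I$, $\hat P_0=1$ and $\tau=1$, so that $\mu=4$. With $x_1=3$ and $e=w=0$, one finds $\hat P_1=1$ and $\hat\theta_1=[1.8\ \ 2]$. The gain $\hat K_2$ places the pole of this model at $9/7$. The unmodified evaluation is infeasible, whereas Theorem 4 applies to Algorithm 1.

Next take a scalar plant with $|A|>1$ and an initial input coefficient $\hat B_0$ with $B\hat B_0<0$. Let $H_0=aI$, $\tau=1$ and $w=0$. Then $\psi(A)<0$, so $\mu=0$. From $x_1=0$, the single pulse $e_1=(-a\hat B_0/B)^{1/2}$ makes the estimate of $B$ zero. Without further dithering, all later inputs vanish and $H_t$ stays diagonal. That estimate therefore remains zero, and the state diverges.

## 7 Conclusion

For positive definite weights, uniform robustness of safeguarded IPI under arbitrary excitation is decided by the least noise energy that can make the RLS estimate unstabilizable. Below this margin, the iterates converge and the on-policy state obeys a uniform bound. At or above it, no bound on the iterates holds for all data sequences. Explicit constants and the exact single-trajectory threshold for general single-input plants remain open.

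## Appendix A

### A.1 Proof of Lemma 1

The estimate $\vartheta_t$ minimizes

$$J_t(\vartheta)=\|(\vartheta-\hat\theta_0)H_0^{1/2}\|_F^2+\sum_{s\le t}|y_s-\vartheta d_s|^2=\min J_t+\|(\vartheta-\vartheta_t)H_t^{1/2}\|_F^2.$$

Minimizing $J_{t-1}(\vartheta)+|y_t-\vartheta d_t|^2$ gives $\min J_t=\min J_{t-1}+\eta_t^2$. Evaluating $J_T$ at $\theta$ proves the identity in (4).

By the Sherman–Morrison formula,

$$\|\vartheta_t-\vartheta_{t-1}\|_F=\frac{|\tilde y_t|\,|H_{t-1}^{-1}d_t|}{1+r_t}=\eta_t\big(\operatorname{tr}H_{t-1}^{-1}-\operatorname{tr}H_t^{-1}\big)^{1/2}.$$

Summing and applying the Cauchy–Schwarz inequality proves the inequality in (4). ∎

### A.2 Proof of Theorem 1

Collect $T$ samples in $D=[d_1\cdots d_T]$ and $\Omega=[w_1\cdots w_T]$. Then $H_T=H_0+DD^\top$ and $\vartheta_TH_T=\hat\theta_0H_0+(\theta D+\Omega)D^\top$. For later use, note that

$$\|D^\top H_T^{-1}\|^2\le\|H_T^{-1}\|\le1/a.\tag{12}$$

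Let $U$ be any matrix with orthonormal rows in $\mathbb R^n$, and let $X$ be a target for $U\vartheta_T$. With $Z=(X-U\hat\theta_0)H_0$ and $Y=X-U\theta$, we have

$$(U\vartheta_T-X)H_T=(U\Omega-YD)D^\top-Z.\tag{13}$$

We claim that

$$\inf\{\|\Omega\|_F^2:\ \text{finite data with }U\vartheta_T=X\}=\varphi(ZY^\top).\tag{14}$$

*Lower bound.* Put $M_1=U\Omega-YD$ and $M_2=YD$. If $U\vartheta_T=X$, then (13) gives $ZY^\top=M_1M_2^\top$. Since $\|M_1M_2^\top\|_*\le\|M_1\|_F\|M_2\|_F$,

$$\|\Omega\|_F^2\ge\|M_1+M_2\|_F^2=\|M_1\|_F^2+\|M_2\|_F^2+2\operatorname{tr}(ZY^\top)\ge\varphi(ZY^\top).$$

*Upper bound.* For $G\succ0$, take $D=G^{1/2}$ and $\Omega=U^\top(ZG^{-1/2}+YG^{1/2})$. The right side of (13) vanishes, and

$$\|\Omega\|_F^2=\operatorname{tr}(Z^\top ZG^{-1})+\operatorname{tr}(Y^\top YG)+2\operatorname{tr}(ZY^\top).\tag{15}$$

We choose $G$ as in the variational formula for matrix fidelity [20]. Let $S_1=Z^\top Z+\varepsilon I$, $S_2=Y^\top Y+\varepsilon I$, and

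$$G=S_2^{-1/2}(S_2^{1/2}S_1S_2^{1/2})^{1/2}S_2^{-1/2}.$$

Then $GS_2G=S_1$. Each of the first two terms in (15) is therefore at most $\operatorname{tr}(S_2G)=\operatorname{tr}\big[(S_2^{1/2}S_1S_2^{1/2})^{1/2}\big]$. This tends to $\|ZY^\top\|_*$ as $\varepsilon\to0$, which proves (14).

Item 1 is (14) with $U=I$. Consequently, $\mu$ is the infimum of the noise energies that produce an unstabilizable estimate. The Hautus test and (14) with $X=\Lambda UE$ now give (6). An unstable mode of a minimizer in (5) attains the minimum.

For scalar $N$, $\varphi(N)=4\max\{0,N\}$. Restricting (6) to order one thus gives the upper bound in (7). For the lower bound, let $\vartheta_T$ be unstabilizable, so that $v^{\mathsf H}\vartheta_T=zv^{\mathsf H}E$ with $|v|=1$ and $|z|\ge1$. Taking $U=I$ and $X=\vartheta_T$ above,

$$\|\Omega\|_F^2\ge|v^{\mathsf H}M_1+v^{\mathsf H}M_2|^2\ge4\operatorname{Re}(v^{\mathsf H}ZY^\top v)\ge4\psi(z).$$

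Taking the infimum over such data completes the proof. ∎

## Appendix B

### B.1 Two auxiliary lemmas

The first lemma is the quadratic convergence of PI [2], made uniform in the model.

**Lemma 2.** For a compact set $\mathcal S$ of stabilizable models there are $\varepsilon_0,C_0>0$ with the following property. If $\hat\theta_i\in\mathcal S$ and $g=\|\hat P_i-P^*(\hat\theta_i)\|\le\varepsilon_0$, then step $i$ is a PI step and $\|\hat P_{i+1}-P^*(\hat\theta_i)\|\le C_0g^2$.

*Proof.* Write $\vartheta=\hat\theta_i$, $\Pi=P^*(\vartheta)$, $K=\hat K_{i+1}$, $K_\Pi=\mathcal K_\vartheta(\Pi)$ and $F=A_\vartheta+B_\vartheta K$. Completing the square gives

$$Q+K^\top RK+F^\top\Pi F=\Pi+\Gamma,\qquad \Gamma=(K-K_\Pi)^\top(R+B_\vartheta^\top\Pi B_\vartheta)(K-K_\Pi).$$

For $g\le1$, smoothness of $\mathcal K$ gives $\|\Gamma\|\le Cg^2$ uniformly on $\mathcal S$. For small $g$ we therefore have $F^\top\Pi F\preceq\Pi-qI/2$. Hence $F$ is Schur stable and $\sum_{k\ge0}(F^\top)^kF^k\preceq2\Pi/q$.

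The solution of (2) satisfies $X-\Pi=\Gamma+F^\top(X-\Pi)F$, so $0\preceq X-\Pi\preceq2\|\Gamma\|\Pi/q$. Both $X$ and $\mathcal T_\vartheta(\hat P_i)$ tend to $\Pi$ uniformly as $g\to0$. Thus $X$ passes the test when $\varepsilon_0$ is small. ∎

**Lemma 3.** Given $\ell,p,\varepsilon>0$, there is an integer $k\ge1$ with the following property. Let $i\ge k$, and suppose that

$$\|\hat\theta_j\|_F\le\ell,\qquad \|\hat P_j\|\le p,\qquad \|\hat\theta_j-\hat\theta_i\|_F\le1/k\qquad(i-k\le j\le i).$$

Then $\hat\theta_i\in\mathcal S(\ell,p+1)$ and $\|\hat P_i-P^*(\hat\theta_i)\|\le\varepsilon$.

*Proof.* Suppose there is a counterexample for every $k$, and shift its indices so that $i=0$. Along a diagonal subsequence, for each $j\le0$, the models $\hat\theta_j$ converge to one model $\vartheta$ and the matrices $\hat P_j$ converge to some $P_j$. We may also assume that the type of each step $j<0$ is eventually fixed.

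Then $0\preceq P_j\preceq pI$. For $j<0$, either $P_{j+1}=\mathcal T(P_j)$, where $\mathcal T=\mathcal T_\vartheta$, or $P_{j+1}$ solves (2) with $K=\mathcal K_\vartheta(P_j)$. We show that $\vartheta$ is stabilizable and $P_0=P^*(\vartheta)$.

*Case 1: all steps before some $j_0$ are fallback steps.* Then $\mathcal T^h(0)\preceq P_{j_0}\preceq\mathcal T^h(pI)$ for every $h$. The nondecreasing sequence $\mathcal T^h(0)$ is bounded and so converges to a fixed point. By (P2), $\vartheta$ is stabilizable and $P_{j_0}=P^*(\vartheta)$. Both types of step preserve $P^*(\vartheta)$, so $P_0=P^*(\vartheta)$.

*Case 2: PI steps occur arbitrarily far in the past.* By (P3), $\vartheta$ is stabilizable. By (P1) and (P3), the output $P$ of a PI step satisfies

$$P\succeq P^*(\vartheta),\qquad \mathcal T(P)\preceq P.$$

Fallback steps preserve these relations, so they hold for every $P_j$. For a PI step with closed-loop matrix $F$,

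$$\mathcal T(P_j)-P_{j+1}=F^\top(P_j-P_{j+1})F.$$

Hence $P_j-P_{j+1}=\sum_{h\ge0}(F^\top)^h(P_j-\mathcal T(P_j))F^h\succeq0$, and so $P_{j+1}\preceq\mathcal T(P_j)$. This last relation also holds for fallback steps. It follows that $P^*(\vartheta)\preceq P_0\preceq\mathcal T^h(pI)$ for every $h$, and (P2) gives $P_0=P^*(\vartheta)$.

By (P4), the conclusion of the lemma holds far enough along the subsequence. This is a contradiction. ∎

### B.2 Proof of Theorem 2

*Item 1.* Let $\Pi_i=P^*(\hat\theta_i)$ and $\varrho=1-q/\max_{\vartheta\in\mathcal S}\|P^*(\vartheta)\|$. Let $L$ be a Lipschitz constant of $P^*(\cdot)$ on $\mathcal S$. For $s\ge1$, (P1) with the optimal gain of $\hat\theta_i$ gives

$$\mathcal T_{\hat\theta_i}(s\Pi_i)\preceq s\Pi_i-(s-1)qI\preceq(\varrho s+1)\Pi_i.$$

Every step satisfies $\hat P_{i+1}\preceq\mathcal T_{\hat\theta_i}(\hat P_i)+\kappa I$. Moreover, $\Pi_i\preceq(1+L\delta_{i+1}/q)\Pi_{i+1}$. By induction, $\hat P_i\preceq s_i\Pi_i$, where

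$$s_0=\max\{1,\|\hat P_0\|/q\},\qquad s_{i+1}=(1+L\delta_{i+1}/q)(\varrho s_i+1+\kappa/q).$$

Therefore $s_i\le\exp(L\ell/q)\,\big(s_0+(1+\kappa/q)/(1-\varrho)\big)$ for all $i$.

*Item 2.* Take $\varepsilon_0$ and $C_0$ from Lemma 2 for $\mathcal S(\ell,p+1)$. Take $k$ from Lemma 3 with tolerance $\min\{\varepsilon,\varepsilon_0\}$. The two lemmas apply at every $i$ with $k\le i<i_{\max}$ and $\sum_{j=i-k+1}^i\delta_j\le1/k$. These window sums add up to at most $k\ell$, so at most $k^2\ell$ of them exceed $1/k$. Thus $n_0=k+\lceil k^2\ell\rceil$ suffices. ∎

## Appendix C

### C.1 Proof of Theorem 3

We first bound the state, in a form that also covers weighted samples.

**Lemma 4.** Consider $i_{\max}\le\infty$ on-policy episodes with $\|\hat P_i\|\le p$ for $i\le i_{\max}$. Suppose that, over these episodes,

$$\|\vartheta_0\|_F+\sum_t\|\vartheta_t-\vartheta_{t-1}\|_F\le\ell,\qquad |\tilde y_t|\le\nu+\eta_t(1+b|d_t|),\qquad \sum_t\eta_t^2\le S.$$

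There are $C$ and $\rho\in(0,1)$, depending only on $\ell,p,b,S$, such that

$$|x_t|\le C\rho^t|x_1|+C\sum_{s<t}\rho^{t-s}(|e_s|+\eta_s+\nu)\qquad(1\le t\le i_{\max}\tau+1).$$

*Proof.* For $t$ in episode $i$, write $\hat\theta_{i-1}=[\hat A\ \hat B]$ and $F_t=\hat A+\hat B\hat K_i$. Then

$$x_{t+1}=F_tx_t+\hat Be_t+(\vartheta_{t-1}-\hat\theta_{i-1})d_t+\tilde y_t.$$

The numbers $\zeta_t=\|\vartheta_{t-1}-\hat\theta_{i-1}\|_F+b\eta_t$ satisfy $\sum_t\zeta_t^2\le2\tau\ell^2+2b^2S$. Also $\|\hat K_i\|\le\|R^{-1}\|\ell^2p$, so $|d_t|\le C|x_t|+|e_t|$. With $f_t=|e_t|+\eta_t+\nu$, it follows that

$$|x_{t+1}-F_tx_t|\le C\zeta_t|x_t|+Cf_t.$$

Let $\Pi_t=\hat P_i$ during episode $i$, keeping the last value at the terminal time. Then $qI\preceq\Pi_t\preceq pI$. The quantity $v_t=(x_t^\top\Pi_tx_t)^{1/2}$ always satisfies $v_{t+1}\le Cv_t+Cf_t$.

Call $t$ *good* if $\Pi_t$ came from a PI step, $\|\Pi_{t+1}-\Pi_t\|\le\varepsilon$ and $\zeta_t\le\varepsilon$. At a good time, (2) gives $F_t^\top\Pi_tF_t\preceq(1-q/p)\Pi_t$, and hence

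$$v_{t+1}\le\sqrt{1+\varepsilon/q}\,\big(\sqrt{1-q/p}+C\varepsilon\big)v_t+Cf_t.$$

Fix $\varepsilon$ so that the coefficient $\rho$ of $v_t$ is less than one. By item 2 of Theorem 2 and the bound on $\sum_t\zeta_t^2$, the number of times that are not good is at most some $n_1(\ell,p,b,S)$. Any product of $h$ consecutive coefficients is thus at most $(C/\rho)^{n_1}\rho^h$. Iterating proves the lemma. ∎

We now prove the theorem. By Lemma 1, Theorem 2 applies with

$$\ell=\|\hat\theta_0\|_F+\big(\operatorname{tr}H_0^{-1}\,(V_0+W)\big)^{1/2}.$$

*Convergence.* If $\hat\theta_\infty$ is stabilizable, a tail of the estimates lies in a compact set of stabilizable models. Item 1 of Theorem 2 then bounds the iterates. Conversely, let $\sup_i\|\hat P_i\|\le p$. Item 2 of Theorem 2, applied for every $\varepsilon$, shows that $\hat\theta_\infty\in\mathcal S(\ell,p+1)$ and $\hat P_i\to P^*(\hat\theta_\infty)$.

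*Inequality (8).* Let $\mathcal S$ be the union of $\mathcal S(\ell,p+1)$ and a closed ball of stabilizable models of radius $r>0$ about $\theta$. Let $L$ be a Lipschitz constant of $P^*(\cdot)$ on $\mathcal S$. Take $\varepsilon_0,C_0$ from Lemma 2 for $\mathcal S$, and fix $\varepsilon\le\varepsilon_0$ with $C_0\varepsilon\le c/2$.

Call $i$ *regular* if $\hat\theta_i\in\mathcal S$ and $g_i=\|\hat P_i-P^*(\hat\theta_i)\|\le\varepsilon$. By Theorem 2, at most $n_0$ indices are not regular. Put $b_i=\|\hat P_i-P^*\|$ and $\Delta_i=\|\hat\theta_i-\theta\|_F$. At a regular index, Lemma 2 gives

$$b_{i+1}\le cg_i+L\Delta_i\le cb_i+2L\Delta_i.$$

At any other index, $\Delta_i>r$ or $b_i+L\Delta_i>\varepsilon$. Hence $b_{i+1}\le p+\|P^*\|\le C(b_i+\Delta_i)$. Iterating these two inequalities proves (8), because the second is used at most $n_0$ times.

*Inequality (9).* If $i-1$ and $i$ are regular, then $g_i\le\chi_{i-1}+L\delta_i$ and $\chi_i\le C_0g_i^2$. If $L\delta_i\le\chi_{i-1}$, this gives $\chi_i\le2C_0\varepsilon\chi_{i-1}\le c\chi_{i-1}$. Otherwise it gives $\chi_i\le4C_0L^2\delta_i^2$. At most $2n_0+1$ indices are excluded.

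*Inequality (10).* Apply Lemma 4 with $\nu=0$, $b=a^{-1/2}$ and $S=V_0+W$. ∎

### C.2 Proof of Theorem 4, item 1

*(a) implies (b).* By Theorem 1, all estimates lie in the compact set $\{\Phi\le W\}$. Since $W<\mu$, this set contains only stabilizable models. Lemma 1 and item 1 of Theorem 2 give (b).

*(b) is equivalent to (c).* Theorem 3 shows that (b) implies (c). The converse follows from $\|\hat\theta_j-\theta\|_F^2\le(V_0+W)/a$.

*(b) implies (a).* Under (b), every limit $\hat\theta_\infty$ lies in the compact set $\mathcal S(\ell,p+1)$. This set has positive distance from the unstabilizable models. We show that this is impossible when $W\ge\mu$.

Let $\vartheta^\sharp$ minimize (5) and let $\varepsilon>0$. By Theorem 1, there are finite data $(D,\Omega)$ with estimate $\vartheta^\sharp$ and $\|\Omega\|_F^2\le\mu+\varepsilon$. Multiply $\Omega$ by $\sqrt{\mu/(\mu+\varepsilon)}$ and append zero samples. The new data belong to $\mathcal D_W$, and (12) gives

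$$\|\hat\theta_\infty-\vartheta^\sharp\|_F\le(\sqrt{\mu+\varepsilon}-\sqrt\mu)/\sqrt a.$$

The right side tends to zero with $\varepsilon$, which is a contradiction. ∎

### C.3 Proof of Theorem 4, item 2

Every input sequence can be realized on-policy by choosing $e_t=u_t-\hat K_ix_t$. As in Appendix C.2, it suffices to construct trajectories with noise energy at most $W$ whose limit estimates approach the unstabilizable set. For an unstable mode, write

$$Y=\Lambda UE-U\theta=[\Lambda U-UA\ \ {-UB}],\qquad Z=(\Lambda UE-U\hat\theta_0)H_0.$$

**Step 1: freezing the estimate.** Suppose $UB$ has full row rank, and that finite trajectories with noise energy at most $W$ bring $U\vartheta_T$ arbitrarily close to $\Lambda UE$. The input block of $U(\vartheta_T-\theta)$ is then close to $-UB$ and has full row rank.

For $t>T$, set $w_t=0$ and choose $u_t$ so that $U(\vartheta_T-\theta)d_t=0$. By induction, $U\tilde y_t=0$ and $U\vartheta_t=U\vartheta_T$. Thus $\hat\theta_\infty$ is arbitrarily close to the unstabilizable model $\hat\theta_\infty-U^\top(U\hat\theta_\infty-\Lambda UE)$. It remains to construct the finite trajectories.

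**Step 2: a minimizer of order one.** Since $B\ne0$ and $W>\mu$, we can perturb $U$ so that $UB\ne0$ and $\varphi(ZY^\top)<W$. For $s>0$, take

$$d_1=sZ^\top,\qquad w_1=U^\top(s^{-1}+sZY^\top).$$

By (13), $U\vartheta_1=\Lambda UE$. Moreover, $\inf_{s>0}|w_1|^2=4\max\{0,ZY^\top\}<W$. This settles the case.

In the remaining case, the minimizer has order two, $(A,B)$ is controllable and $\operatorname{rank}B\ge2$.

**Step 3: perturbing the mode.** For $s\in\mathbb C$, let $\mathcal N_s$ be the complex kernel of $sE-\theta$. It has dimension $m$ by controllability. For $d\in\mathcal N_s$ we have $Yd=(\Lambda-sI)UEd$. We claim that an arbitrarily small perturbation of the mode achieves

$$\operatorname{rank}UB=2,\qquad \mathcal N_s\not\subset\ker Y\quad\text{for all }s\in\mathbb C.\tag{16}$$

Perturb the first row $U_1$ so that $U_1B\ne0$. Let $\Sigma$ consist of the eigenvalues of $A$ and $\Lambda$ and the zeros of $U_1(sI-A)^{-1}B$. This set is finite. For $s\notin\Sigma$, the second condition in (16) holds whatever the second row $U_2$ is.

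For $s\in\Sigma$, choose $d\in\mathcal N_s$ with $Ed\ne0$. Such a vector exists because $\dim\ker B<m$. The second column of $\Lambda-sI$ is nonzero, since $\Lambda$ has nonreal eigenvalues and hence $\Lambda_{12}\ne0$. Therefore $(\Lambda-sI)UEd$ is a nonconstant affine function of $U_2$.

Also, $\operatorname{rank}UB=2$ for $U_2$ outside a proper subspace. Thus (16) holds for $U_2$ outside finitely many proper affine subspaces. Finally, replace $(U,\Lambda)$ by $(SU,S\Lambda S^{-1})$ with $S=(UU^\top)^{-1/2}$. This restores orthonormality and preserves (16). By continuity, we retain $\varphi(ZY^\top)<W$.

**Step 4: a noise-free trajectory spanning $\ker Y$.** Since $\operatorname{rank}UB=2$, we can write

$$\ker Y=\{(x,K_0x+N_0v):x\in\mathbb R^n,\ v\in\mathbb R^{m-2}\},$$

where the columns of $N_0$ form a basis of $\ker UB$. Noise-free trajectories in $\ker Y$ obey $x_{t+1}=A_0x_t+B_0v_t$, with $A_0=A+BK_0$ and $B_0=BN_0$.

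The matrix $[sI-A_0\ \ {-B_0}]$ represents the restriction of $sE-\theta$ to $\ker Y$. By (16), its rank is at least $(n+m-2)-(m-1)=n-1$. Its left kernel is therefore at most one-dimensional, and is nonzero for only finitely many $s$. Choose a real $x_1$ annihilated by none of these nonzero kernels. Then $(A_0,[B_0\ x_1])$ is controllable.

Among finite trajectories from $x_1$, take one whose samples $(x_t,v_t)$, $t\le T$, span a space $\mathcal V$ of maximal dimension. Maximality gives $(x_{T+1},v)\in\mathcal V$ for every $v$. Hence $\mathcal V=\mathcal X\times\mathbb R^{m-2}$, where $\mathcal X$ contains $x_1,\dots,x_{T+1}$. The samples span $\mathcal V$ and their successors lie in $\mathcal X$, so $A_0\mathcal X+\operatorname{im}B_0\subset\mathcal X$. Controllability forces $\mathcal X=\mathbb R^n$.

Extend this trajectory within $\ker Y$ to a length $T\ge2(n+m)$. Its regressor matrix $D_1$ satisfies $\operatorname{im}D_1=\ker Y$.

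**Step 5: superposition.** Choose $O\in\mathbb R^{(n+m)\times T}$ with $OO^\top=I$ and $D_1O^\top=0$. By Appendix A.2, there is $G\succ0$ for which the noise

$$\Omega=U^\top(ZG^{-1/2}+YG^{1/2})O$$

has energy less than $W$. Drive (1) from the zero state with this noise. Since $UB$ has full row rank, the inputs can be chosen so that the regressor matrix $D_0$ satisfies $YD_0=YG^{1/2}O$.

For every $\sigma>0$, the matrix $D=D_0+\sigma D_1$ describes a trajectory with noise $\Omega$. For this trajectory, (13) gives

$$U\vartheta_T-\Lambda UE=\Xi H_T^{-1},\qquad \Xi=ZG^{-1/2}OD_0^\top-Z.$$

The matrix $\Xi$ does not depend on $\sigma$, and $\Xi Y^\top=0$. Hence $\Xi=MD_1^\top$ for a fixed matrix $M$. By (12),

$$\|\Xi H_T^{-1}\|=\frac{\|M(D-D_0)^\top H_T^{-1}\|}{\sigma}\le\frac{\|M\|}{\sigma}\Big(\frac1{\sqrt a}+\frac{\|D_0\|}{a}\Big).$$

This tends to zero as $\sigma\to\infty$, so Step 1 completes the proof. ∎

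### C.4 Proofs of the corollaries

*Corollary 1.* Let $\mu>0$. The estimates lie in $\mathcal S=\{\Phi=0\}$, a compact set of stabilizable models that does not depend on $a$. By (3) and (4),

$$\delta_i\le\tau\bar d^{\,2}\|\hat\theta_0-\theta\|_F/a.$$

Apply Lemma 2 with $\kappa=1$, and choose $\varepsilon\le\varepsilon_0$ with $C_0\varepsilon\le1/2$. Let $L$ be a Lipschitz constant of $P^*(\cdot)$ on $\mathcal S$. Set $a_0=2L\|\hat\theta_0-\theta\|_F/\varepsilon$, so that $L\delta_i\le\varepsilon/2$. Induction gives $\|\hat P_i-P^*(\hat\theta_i)\|\le\varepsilon$ for all $i$. Every step is therefore a PI step, and Theorem 4 proves item 1.

If $\mu=0$, the data constructed in Appendix C.2 are noise-free. Replacing a regressor $d$ by $k$ copies of $d/\sqrt k$ leaves the limit estimate unchanged, so we may assume $|d_t|\le\bar d$. If the unmodified iteration satisfied $0\preceq\hat P_i\preceq pI$ on these data, it would coincide with Algorithm 1 for $\kappa=p$. The contradiction in Appendix C.2 then applies. ∎

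*Corollary 2.* By (4), $\|\vartheta_t-\theta\|_F^2\le(V_0+W)/\lambda_{\min}(H_t)$. Thus $\hat\theta_\infty=\theta$, and Theorem 3 gives convergence. Under the additional assumptions, $\vartheta_t-\theta=(\hat\theta_0-\theta)H_0H_t^{-1}=O(t^{-1})$. Then (3) gives $\delta_i=O(i^{-2})$, and the rates follow from (8) and (9). ∎

## Appendix D

### D.1 Proof of Theorem 5

Within each stage, Lemma 1 applies to the scaled data, whose noise is $\sqrt{\omega_t}\,w_t$.

*Finitely many restarts.* Choose $r\in(0,1/2]$ so that all models in the closed ball of radius $2r$ about $\theta$ are stabilizable. Let $p_0$ be the bound from item 1 of Theorem 2 for this ball, with $\ell=\|\theta\|_F+r+\sqrt{n+m}$ and $\hat P_0=0$. By density, there is $J\ge p_0$ with $\|\Theta_J-\theta\|_F\le r$. We may also require $Jr^2\ge W$ under (N1), or $\nu_J\ge2\bar w$ under (N2).

Suppose stage $J$ is reached. Then $V_0\le Jr^2$. Under (N1), the scaled noise has energy at most $Jr^2$. Under (N2), we have $\omega_t|w_t|^2\le\eta_t^2/2$. This is immediate if $\nu_J=0$ or $\omega_t=0$, and otherwise it follows from

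$$\eta_t^2\ge\omega_t|\tilde y_t|^2/2\ge2\omega_t\bar w^2.$$

In both cases, (4) gives

$$V_t+\sum_{s\le t}\eta_s^2\le2Jr^2\le J.$$

Hence the estimates stay in the ball and have path length at most $\sqrt{n+m}$. It follows that $\|\hat P_i\|\le p_0\le J$, so stage $J$ never ends.

*State bound.* In every stage $j\le J$, the weights ensure that

$$|\tilde y_t|\le\nu_j+\eta_t\sqrt{1+2r_t}\le\nu_j+\eta_t(1+\sqrt2\,|d_t|).$$

If the stage ends, set aside its last episode, if it has one. On the remaining episodes, the tests give $\|\hat P_i\|\le j$ and $\sum_t\eta_t^2\le j$. By (4), the path length there is at most $\sqrt{n+m}$, so Lemma 4 applies.

The gain in an episode that was set aside is computed from a model and a value matrix obeying the same bounds. During those $\tau$ steps, (1) gives $|x_{t+1}|\le C(|x_t|+|e_t|+|w_t|)$.

Put $\xi_t=0$ on the episodes set aside and $\xi_t=\eta_t$ elsewhere. Then $\sum_t\xi_t^2\le J^2$. Concatenating the bounds on at most $2J$ intervals proves (11).

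In the final stage, the iterates and the path length are bounded. The proofs of convergence and of (8) in Appendix C.1 use only these two bounds, so they apply unchanged. ∎
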